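\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newcommand{\eps}{\varepsilon}
\newcommand{\der}{\Rightarrow^*}
\newcommand{\feeds}{\rightsquigarrow}

\begin{document}
\title{Synthesizing Context-free Grammars for Random Real-time Deterministic
Pushdown Automata from Words of Logarithmic Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Synthesizing Grammars from Words of Logarithmic Length}
\institute{}
\maketitle

\begin{abstract}
A recurrent neural network, or a finite automaton extracted from it, can be trusted
only on short inputs. We show that short inputs are enough to recover a typical
pushdown language. Fix at least three input letters and at least two stack symbols,
and draw a uniformly random real-time deterministic pushdown automaton with $n$
states that accepts by final state. With probability $1-o(1)$, a polynomial-time
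algorithm that sees only the labels of the words of length $O(\log n)$ outputs a
context-free grammar for exactly its language. The algorithm is told nothing about
the stack and asks no equivalence queries. The length is optimal up to a constant
factor, whereas the worst case requires exponential length.

If each label is flipped once and for all, independently and at a constant rate
below $1/2$, the algorithm still finds, with probability $1-o(1)$, a grammar that
generates no wrong word and misses only words of length $O(\log\log n)$. These
results carry the reconstruction theorem of Trakhtenbrot and Barzdin from random
finite automata to random pushdown automata.
\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) of fixed precision can follow nested structure only
to a bounded depth~\cite{hewitt}. The same is true of the deterministic finite
automata (DFAs) that the $L^*$ algorithm extracts from it~\cite{angluin,wgy}. Yellin
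and Weiss~\cite{yw} proposed to treat these DFAs as approximations of an unknown
context-free grammar (CFG), and to extrapolate from them to unbounded depth. They
proved their algorithm correct when each DFA extends the previous one by a single
rule of a \emph{pattern rule set}, and they handled noise with a voting heuristic.

Their work leaves three questions. Can the extrapolation be done without assuming
that the approximations grow one rule at a time? Up to what length must the network
be correct? And does voting provably remove noise?

In the worst case the second question has a discouraging answer. A deterministic
pushdown automaton (DPDA) with $n$ states may accept its first word at length
$2^{\Omega(n)}$. For finite automata, however, the typical case is far better than
the worst. Trakhtenbrot and Barzdin~\cite{tb} showed that almost every DFA with $n$
states can be reconstructed efficiently from the words of length $O(\log n)$. We
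know of no such theorem for automata with a hidden stack.

\paragraph{Goal of this paper}
We answer all three questions for random real-time DPDAs over fixed alphabets. The
argument for DFAs does not transfer. It works because short words visit every state,
and short words visit only finitely many of the configurations of a DPDA. The
learner has to discover the recursion, although any letter may push in one state and
pop in another. An \emph{exact} grammar must also be right on the rare parts of the
automaton, where the stack is forced and its height is hard to observe.

\paragraph{Our approach}
We observe the stack through \emph{pairs} of words. Suppose that two words lead to
configurations that agree near the top and differ a little lower. If we append the
same input to both, they behave alike as long as it stays well above the difference,
and they can be told apart once it digs down to it. Such a pair therefore certifies
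that a word acts only on the top of the stack. Equalities between certified words
hold at every depth, and they become the productions of the grammar.

To show that these productions suffice, we study distances in the configuration graph
of a random DPDA. Some pairs of a state and a top symbol can be reached quickly over
\emph{any} prescribed stack. The transitions out of the remaining pairs form a
subcritical random graph, whose walks can be described explicitly.

\paragraph{Contributions}
\begin{itemize}
\item An algorithm that synthesizes an exact CFG for any DPDA that satisfies three
distance conditions, which we call \emph{tameness} (Theorem~\ref{thm:alg}).
\item A proof that almost all real-time DPDAs, over fixed alphabets with at least
three letters and two stack symbols, are tame at logarithmic scale
(Theorem~\ref{thm:tame}). For them the words of length $O(\log n)$ yield a grammar in
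polynomial time (Theorem~\ref{thm:main}), and this order of length is necessary
(Proposition~\ref{prop:lower}).
\item A voting scheme for the same automata that tolerates independent persistent
errors at any constant rate below $1/2$, and loses only words of length
$O(\log\log n)$ (Theorem~\ref{thm:noise}).
\end{itemize}
The bounds in terms of $n$ are average-case results. They complement those
of~\cite{yw}: we make no claim about Dyck languages, where a deep stack is invisible
to short membership tests. The degree of our polynomial is large, and we report no
experiments.

Section~\ref{sec:defs} fixes notation and Section~\ref{sec:tame} defines tameness.
Section~\ref{sec:alg} presents the algorithm, without and with noise, and
Section~\ref{sec:length} gives lower bounds. Sections~\ref{sec:related}
and~\ref{sec:future} discuss related work and open problems. The longer proofs are in
Appendices~\ref{app:alg}--\ref{app:noise}.

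\section{Definitions and Notations}\label{sec:defs}

\subsection{Pushdown Automata}
Fix an input alphabet $\Sigma$ of $k$ letters, a stack alphabet $\Gamma$ of $m$
symbols, and a bottom marker $\bot\notin\Gamma$.

\begin{definition}[DPDA]
A (real-time) DPDA $M$ has states $Q=\{1,\dots,n\}$, accepting states $F\subseteq Q$,
and a table that assigns to each \emph{slot}
$(p,X,a)\in Q\times(\Gamma\cup\{\bot\})\times\Sigma$ a \emph{rule}
$(q,o,Y)\in Q\times\{-1,0,1\}\times\Gamma$. When $M$ reads $a$ in state $p$ with top
symbol $X$, it enters the \emph{target} $q$. It pops if $o=-1$ and $X\ne\bot$, pushes
$Y$ if $o=1$, and otherwise leaves the stack alone.
\end{definition}

A \emph{configuration} is a pair $c=(p,\beta)$ with $\beta\in\Gamma^*\bot$, top symbol
on the left. Its \emph{height} is $|\beta|-1$. We write $c\cdot u$ for the
configuration reached from $c$ on the word $u$, and $c_u=(1,\bot)\cdot u$. The
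configurations $c_u$ are \emph{reachable}, and $L(M)$ is the set of $u$ such that the
state of $c_u$ is in $F$. A word $z$ \emph{separates} $c$ and $d$ if exactly one of
$c\cdot z$ and $d\cdot z$ has its state in $F$.

\begin{definition}[Windows]
The \emph{$j$-window} of $(p,\beta)$ consists of $p$ and the first $j$ symbols of
$\beta$, or all of $\beta$ if it is shorter. The $1$-window is the \emph{head}.
\end{definition}
Configurations with the same $j$-window make the same moves on every word of length
at most $j$.

\begin{definition}[Runs]
The \emph{gain} of a run is its last height minus its first height. Its \emph{dip} is
its first height minus its least height, and its \emph{rise} is its last height minus
its least height. A run is \emph{upward} if its dip is $0$. A \emph{stair} of an
upward run is a configuration on it, other than the last, that is lower than all later
ones. The \emph{level} of a stair is its height above the start of the run.
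\end{definition}
An upward run of gain $j$ has exactly one stair at each level $0,\dots,j-1$. Its moves
depend only on its input and its first head.

\subsection{Random Automata}
A \emph{random DPDA} has a uniformly random table and an independent uniformly random
set $F$. Whenever we speak of random DPDAs, $k\ge3$ and $m\ge2$ are fixed and
$n\to\infty$. Constants may depend on $k$ and $m$, and \emph{w.h.p.}\ means with
probability $1-o(1)$. We put
\[
\lambda=\lceil\log_2 n\rceil,\qquad b=\lceil5\log_k\lambda\rceil=O(\log\log n).
\]

\section{Tame Automata}\label{sec:tame}

A DFA can be reconstructed from short words if its states are quick to reach and quick
to tell apart. We ask the same of the windows of a DPDA, and add a third condition
that lets us summarize long computations. Let $\kappa\ge3$ and $h\ge1$ be integers,
and write $h_i=\kappa^ih$.

\begin{definition}[Grounded configurations, plain runs]
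A configuration is \emph{grounded} if some reachable configuration of height less than
$h_3$ has the same $h_2$-window. An upward run is \emph{plain} if none of its stairs
of level at least $h_5$ is grounded.
\end{definition}
A high grounded configuration has a low companion that agrees with it near the top.
The grammar will make its recursive calls at such configurations. Plain runs are the
pieces that it must handle between calls. Every upward run of gain $0$ is plain.

\begin{definition}[Tameness]
Let $\rho\ge h_5$. A DPDA is \emph{$(\kappa,h,\rho)$-tame} if:
\begin{enumerate}[label=\textnormal{(T\arabic*)},leftmargin=*]
\item Every reachable configuration has the same $h_5$-window as some $c_u$ with
$|u|\le\rho$.
\item For $h\le j\le4\rho$, any two configurations with different $j$-windows are
separated by a word of length at most $\kappa j$.
\item If a plain run leads from a reachable configuration $c$ to $e$, then so does a
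run of length at most $\rho$ and dip at most $h$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:tame}
For fixed $k\ge3$ and $m\ge2$ there are constants $\kappa$ and $K$ such that a random
DPDA is w.h.p.\ $(\kappa,b,K\lambda)$-tame.
\end{theorem}
The proof occupies Appendices~\ref{app:random} and~\ref{app:tame}. It also shows that
these automata make real use of their stacks. W.h.p.\ every stack occurs in a reachable
configuration and any two configurations can be separated, so $L(M)$ is not regular
(Remark~\ref{rem:nonregular}).

\section{CFG Inference Algorithm}\label{sec:alg}

The algorithm receives $\kappa,h,\rho$ and a \emph{teacher} that labels words. The
teacher may be an RNN, one DFA from an $L^*$ sequence, or a table. Until
Section~\ref{sec:noise} we assume that it agrees with $L(M)$ on all words of length at
most $5\kappa\rho$. It is never asked about longer words.

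\paragraph{Tests.}
For $u,u'$ of length at most $3\rho$ and $h\le j\le4\rho$, write $u\approx_ju'$ if the
teacher gives $uz$ and $u'z$ the same label whenever $|z|\le\kappa j$. By (T2),
\begin{equation}\label{eq:test}
\begin{split}
c_u,c_{u'}\text{ have the same $\kappa j$-window}\ &\Longrightarrow\ u\approx_ju'\\
&\Longrightarrow\ c_u,c_{u'}\text{ have the same $j$-window}.
\end{split}
\end{equation}
We write $\equiv$ for $\approx_{4\rho}$. The heights involved are at most $3\rho$, so
$u\equiv u'$ if and only if $c_u=c_{u'}$.

\begin{definition}[Frames]
Let $W$ be the set of words of length at most $\rho$. A \emph{frame} is either the
initial frame $f_0=(\eps,\eps)$, or a pair $f=(r,s)\in W^2$ with $r\approx_hs$ and
$r\not\approx_{h_3}s$. A word $v\in W$ is \emph{admissible} for $f=(r,s)$ if
$rv'\approx_hsv'$ for every prefix $v'$ of $v$, including $v$. An admissible word $v$
\emph{calls} the frame $f'=(r',s')\ne f_0$ from $f$ if $rv\approx_{h_4}r'$ and
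$sv\approx_{h_4}r'$.
\end{definition}
A frame stands for the part of the stack that $c_r$ and $c_s$ share at the top. An
admissible word never pops all of that part. A calling word enlarges it until it
contains the shared part of another frame.

\paragraph{Main steps of the inference algorithm.}
\begin{enumerate}
\item Compute the tests, the frames, their admissible words and their calls.
\item Create a non-terminal $S_f$ for each frame $f$, and a non-terminal $[f,v]$ for
each $v$ admissible for $f$. The start symbol is $S_{f_0}$.
\item For each frame $f=(r,s)$, add all productions of the following forms, where
$a\in\Sigma$:
\[
\begin{array}{l@{\quad}l@{\qquad}l}
\text{(P1)}&[f,v]::=\eps&\text{if }r\equiv rv,\\
\text{(P2)}&[f,v]::=[f,u]\,a&\text{if }rua\equiv rv,\\
\text{(P3)}&[f,v]::=[f,u]\,[f',y]&\text{if $u$ calls $f'$ from $f$ and }ruy\equiv rv,\\
\text{(P4)}&S_f::=[f,v]&\text{if the teacher accepts }rv,\\
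\text{(P5)}&S_f::=[f,u]\,S_{f'}&\text{if $u$ calls $f'$ from $f$.}
\end{array}
\]
\end{enumerate}

\subsection{Correctness}

\begin{theorem}\label{thm:alg}
Let $M$ be $(\kappa,h,\rho)$-tame, with $k\ge2$, and let the teacher agree with $L(M)$
up to length $5\kappa\rho$. Then the algorithm outputs a CFG $G$ with $L(G)=L(M)$, in
time $k^{O(\kappa\rho)}$.
\end{theorem}
See Appendix~\ref{app:alg} for the proof. Theorems~\ref{thm:tame} and~\ref{thm:alg}
together give our main result.

\begin{theorem}\label{thm:main}
For fixed $k\ge3$ and $m\ge2$ there are a constant $C$ and a deterministic algorithm
with the following property. For all but a fraction $o(1)$ of the real-time DPDAs $M$
with $n$ states, given $n$ and any teacher that agrees with $L(M)$ up to length
$C\log n$, the algorithm outputs a CFG for $L(M)$ in time polynomial in $n$.
\end{theorem}

The queries are fixed in advance. Polynomially many random labelled examples therefore
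suffice as well, if each is drawn by choosing a uniform length up to $C\log n$ and then
a uniform word: w.h.p.\ every such word is drawn.

\subsection{Deviations from an Exact Teacher}\label{sec:noise}

A teacher is \emph{$\eta$-noisy} up to some length if the label of each word up to that
length is flipped independently with probability $\eta$. The errors are persistent, as
those of a trained network are, so repeating a query does not help. We change the
algorithm in two places. Neither change uses the value of $\eta$.

\paragraph{Counting disagreements.}
Let $D=\kappa j$, and let $\Delta(u,u')$ count the $z\in\Sigma^D$ for which the teacher
labels $uz$ and $u'z$ differently. Let $\Delta_{\min}$ be its minimum over distinct words
of length at most $3\rho$. We now put $u\approx_ju'$ if
$\Delta(u,u')\le\Delta_{\min}+2k^{2D/3}$.

\paragraph{Voting.}
The \emph{voters} for $rv$ are the words $u\equiv rv$ of length at most $3\rho$. We add
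the production (P4) if there are at least $\lambda^2$ voters and the teacher accepts a
majority of them.

\begin{theorem}\label{thm:noise}
Fix $k\ge3$, $m\ge2$ and $\eta<1/2$. Let $M$ be a random DPDA, and let the teacher be
$\eta$-noisy up to length $C\log n$. W.h.p.\ over $M$ and the noise, the modified
algorithm outputs in polynomial time a CFG $G$ such that $L(G)\subseteq L(M)$ and every
word of $L(M)\setminus L(G)$ has length less than $b=O(\log\log n)$.
\end{theorem}
Appendix~\ref{app:noise} contains the proof. Some exception for very short words is
unavoidable. With probability tending to $e^{-k(m+1)}$, no rule has the initial state as
its target. Whether that state accepts then affects a single label, which may be flipped.

\section{The Length of the Words}\label{sec:length}

\begin{proposition}\label{prop:lower}
An algorithm that sees only the labels of words of length at most $\frac12\log_kn$
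outputs a grammar for the language of a random DPDA with probability $o(1)$, whatever its
running time.
\end{proposition}
\begin{proof}
These words reach at most $2\sqrt n$ states. W.h.p.\ at least $n^{0.6}$ states are
reachable (Lemma~\ref{lem:connect}). Condition on the table and on the labels seen. Each
remaining reachable state is accepting independently with probability $1/2$, and
different choices give different languages.\qed
\end{proof}

\paragraph{The worst case.}
With $n$ states and two stack symbols, a DPDA can traverse a complete binary tree of depth
$\Omega(n)$, one step per input letter. It keeps the depth in its state and the path on its
stack. If it accepts only at the end of the traversal, it agrees with the empty language up
to length $2^{\Omega(n)}$. So Theorem~\ref{thm:main} cannot hold for all DPDAs.

\section{Related Work}\label{sec:related}

\paragraph{Extrapolating from DFAs.}
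Yellin and Weiss~\cite{yw} read rules off the differences between consecutive DFAs. For
one-counter automata, Fahmy and Roos~\cite{fr} look for a repeating segment in a large DFA,
and Mathew, Penelle and Sreejith~\cite{mps} obtain polynomial time when counterexamples
are shortest. These are worst-case results for restricted automata. Ours is an
average-case result for a full stack.

\paragraph{Random automata.}
The theorem of Trakhtenbrot and Barzdin~\cite{tb} is the closest predecessor of
Theorem~\ref{thm:main}, and (T1) and (T2) adapt their notions of depth and
distinguishability. Later work on random DFAs weakens the learner's access; see
\cite{cheng} for a recent example. Ron and Rubinfeld~\cite{rr} learn DFAs under persistent
random errors, and the idea of comparing noisy states by counting disagreements appears
there. H\'eam and Joly~\cite{hj} generate random real-time DPDAs and study their reachable
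states experimentally. Exploring in-neighbourhoods by branching processes and meeting in
the middle are standard ways to bound distances in random digraphs; see~\cite{abp}. We add
the steering of these explorations to a prescribed stack.

\paragraph{Learning CFGs.}
Under cryptographic assumptions, general CFGs cannot be learned efficiently even with
membership queries~\cite{ak}. Ishizaka~\cite{ishizaka} learns simple deterministic
languages with membership and extended equivalence queries. Learners for visibly pushdown
languages rely on the input symbols or tokens to determine the stack operations, whether
this assignment is given~\cite{mb} or inferred~\cite{jt}. Defining non-terminals by
membership tests is the method of distributional learning~\cite{ky}. Productions that
record equalities between short words go back to Muller and Schupp~\cite{ms}. In their
setting of groups an equality holds in every context. For a DPDA it need not, and frames
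serve to certify where it does.

\section{Future Directions}\label{sec:future}

With two input letters, distinct heads can have identical rules with non-vanishing
probability, so (T2) would have to be relaxed. Growing stack alphabets and $\eps$-moves
are also outside our analysis. Our grammar is polynomially larger than the automaton and
may be ambiguous, and it would be useful to output a DPDA of nearly linear size. Finally,
the errors of a trained network are correlated. We do not know how much correlation the
voting scheme can tolerate.

\appendix

\section{Correctness of the Inference Algorithm}\label{app:alg}

We prove Theorem~\ref{thm:alg}. There are $|W|^{O(1)}$ candidate productions, and each
test takes time $k^{O(\kappa\rho)}$, which gives the time bound. The rest of the proof
uses no property of the tests other than~\eqref{eq:test}.

Let $f=(r,s)\ne f_0$ be a frame. By~\eqref{eq:test}, $c_r$ and $c_s$ have the same head and
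different $h_4$-windows. So $c_r=(p,\alpha\beta)$ and $c_s=(p,\alpha\beta')$, where $\beta$
and $\beta'$ begin with different symbols and $1\le|\alpha|<h_4$. A configuration
\emph{fits} $f$ if it has the form $(p,\alpha\gamma)$. Only the initial configuration fits
$f_0$.

\begin{lemma}[Soundness]\label{lem:sound}
Let $c$ fit $f$. If $[f,v]\der x$ for a word $x$, then $c\cdot x=c\cdot v$. If
$S_f\der x$, then the state of $c\cdot x$ is accepting.
\end{lemma}
\begin{proof}
We first establish three facts, for $u$ and $v$ admissible for $f=(r,s)$.
\begin{enumerate}[label=(\roman*)]
\item $c\cdot v$ has the same state as $c_{rv}$.
\item If $u$ calls $f'$, then $c\cdot u$ fits $f'$.
\item Let $w$ be $\eps$, or $ua$, or $uy$ where $u$ calls $f'$ and $y$ is admissible for
$f'$. If $rw\equiv rv$, then $c\cdot w=c\cdot v$.
\end{enumerate}
For $f=f_0$ they are immediate from~\eqref{eq:test}. Otherwise let $c=(p,\alpha\gamma)$ as
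above. Call a word $w$ \emph{local} if no move of its run from $c$ reads a symbol of
$\gamma$. Then $c\cdot w=(q_w,\alpha_w\gamma)$, and neither locality nor $q_w,\alpha_w$
depends on $\gamma$.

If a prefix of an admissible word popped all of $\alpha$, it would lead from $c_r$ and
$c_s$ to different heads. So admissible words $v$ are local, with $\alpha_v\ne\eps$. This
gives (i), and shows that $ua$ is local.

Let $u$ call $f'=(r',s')$. Then $(q_u,\alpha_u\beta)$ and $(q_u,\alpha_u\beta')$ both have
the $h_4$-window of $c_{r'}$. Hence $|\alpha_u|\ge h_4$, and $c\cdot u$ has that window too.
This gives (ii). The shared part of $f'$ lies inside $\alpha_u$, so $uy$ is local.

In (iii), therefore, both $w$ and $v$ are local. From
$(q_w,\alpha_w\beta)=(q_v,\alpha_v\beta)$ we get $q_w=q_v$ and $\alpha_w=\alpha_v$, which
proves (iii).

The lemma follows by induction on the derivation. For (P3), write $x=x_1x_2$ with
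$[f,u]\der x_1$ and $[f',y]\der x_2$. Then $c\cdot x_1=c\cdot u$ fits $f'$ by (ii), so
$c\cdot x=c\cdot uy=c\cdot v$ by induction and (iii). Likewise (P1) and (P2) follow from
(iii), (P4) from (i), and (P5) from (ii).\qed
\end{proof}

Call a frame $(r,s)$ \emph{good} if $c_r$ and $c_s$ have the same $h_2$-window. The frame
$f_0$ is good.

\begin{lemma}\label{lem:call}
Let $f=(r,s)$ be good, and let the run on $x$ from $c_r$ be plain. Then $c_{ru}=c_{rx}$
for some admissible $u$. If moreover the run has gain at least $h_5$ and $c_{rx}$ is
grounded, then $u$ calls a good frame that $c_{rx}$ fits.
\end{lemma}
\begin{proof}
Take $u$ from (T3). Its dip is at most $h$, so along $u$ the runs from $c_r$ and $c_s$ have
equal windows of size $h_2-h\ge h_1$. By~\eqref{eq:test}, $u$ is admissible.

If the gain is at least $h_5$, then $c_{ru}$ and $c_{su}$ have the same $h_5$-window. By (T1)
it is the $h_5$-window of $c_{r'}$ for some $r'\in W$. Since $c_{rx}$ is grounded, its
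$h_2$-window occurs in a reachable configuration of height less than $h_3$. By (T1) that
configuration is $c_{s'}$ for some $s'\in W$. The $h_3$-window of $c_{s'}$ contains $\bot$
and that of $c_{r'}$ does not. So $(r',s')$ is a good frame, $u$ calls it, and $c_{rx}$
fits it.\qed
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Let $f=(r,s)$ be good, and let the run on $x$ from $c_r$ be upward.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If the run is plain, $v$ is admissible and $c_{rv}=c_{rx}$, then $[f,v]\der x$.
\item If $rx\in L(M)$, then $S_f\der x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are by induction on $|x|$, for all good frames at once.

(a) For $x=\eps$ use (P1). Let $x=x'a$. If the run on $x'$ is plain, take $u$ for $x'$ from
Lemma~\ref{lem:call} and use (P2).

Otherwise the run on $x'$ has a grounded stair $d$, of level at least $h_5$, that is not a
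stair of the run on $x$. So the last move returns to the height of $d$. Split $x=x_1x_2$ at
$d$. Both parts are nonempty. The run on $x_1$ is plain, since its stairs are those of $x$.
The run on $x_2$ is upward with gain $0$. Lemma~\ref{lem:call} gives an admissible $u$ with
$c_{ru}=d$, calling a good frame $f'=(r',s')$ that $d$ fits. As $c_{r'}$ has the head of $d$,
the run on $x_2$ from $c_{r'}$ is also upward with gain $0$. So $c_{r'y}=c_{r'x_2}$ for some
$y$ admissible for $f'$. By induction, $[f,u]\der x_1$ and $[f',y]\der x_2$. By
Lemma~\ref{lem:sound}, $d\cdot y=d\cdot x_2$. Hence $ruy\equiv rv$, and (P3) applies.

(b) If the run is plain, use Lemma~\ref{lem:call}, part (a) and (P4). Otherwise split
$x=x_1x_2$ at the first grounded stair of level at least $h_5$. The run on $x_1$ is plain and
nonempty, so we obtain $u$ and $f'=(r',s')$ as before, with $[f,u]\der x_1$. The run on $x_2$
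is upward, so it makes the same moves from $c_{r'}$, and $r'x_2\in L(M)$. By induction
$S_{f'}\der x_2$, and (P5) applies.\qed
\end{proof}

Every run from the initial configuration is upward. Lemmas~\ref{lem:sound}
and~\ref{lem:complete}(b), applied to $f_0$, give $L(G)=L(M)$.\qed

\section{Observations on Random Automata}\label{app:random}

Throughout, $n$ is large and $\mu=k(m+1)/3\ge3$. The \emph{state graph} has an edge from
$p$ to $q$ for every slot $(p,X,a)$ with target $q$, so each state has $3\mu$ outgoing
edges. The \emph{distance} between two stacks is the least number of pops and pushes that
turns one into the other.

\subsection{Small Neighbourhoods}

\begin{lemma}\label{lem:sparse}
W.h.p.\ every state has in-degree at most $\lambda$, and no set of $v\le7b$ states spans
more than $v$ edges.
\end{lemma}
\begin{proof}
An in-degree exceeds $\lambda$ with probability at most $(3e\mu/\lambda)^\lambda=o(1/n)$.
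The second claim fails with probability at most
\[
\sum_{v\le7b}\binom nv2^{3\mu v}(v/n)^{v+1}\le\frac1n\sum_{v\le7b}v\,(e2^{3\mu})^v=o(1).
\]
\qed
\end{proof}

\begin{lemma}\label{lem:heads}
Under the conclusion of Lemma~\ref{lem:sparse}, (a) and (b) hold. W.h.p.\ so does (c).
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item From any configuration $(p,\beta)$, at least $k^b/3$ words of length $b$ lead to
distinct states at distance exactly $b$ from $p$ in the state graph.
\item If $c$ and $d$ have different heads and $1\le t\le b$, then at least a third of the
words of length $t$ lead $c$ and $d$ to different states.
\item If $c$ and $d$ have different heads, at least $k^b/8$ words of length $b$ separate
them.
\end{enumerate}
\end{lemma}
\begin{proof}
Grow a breadth-first forest of depth $b$ in the state graph from the one or two starting
states. Call an edge \emph{surplus} if its source has depth less than $b$ and it is not in
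the forest. Three surplus edges, together with the forest paths to their endpoints, would
have at most $7b$ states and more edges than states. So there are at most two.

The first surplus edge used by a run determines a nonempty prefix of its input. Hence at
least a fraction $1-2/k\ge1/3$ of the words of length $b$ use no surplus edge, from either
start. Their runs follow forest paths. These paths are pairwise different, since they differ
in their labels or in their first slots. So their endpoints are all distinct, and the two
runs on one word are in different states after every move. This proves (a) and (b).

For (c), condition on the table. Each of these words separates $c$ and $d$ with probability
$1/2$, independently. By Hoeffding's inequality, fewer than $k^b/8$ do so with probability
$e^{-\Omega(\lambda^5)}$. Take a union bound over all pairs of $b$-windows.\qed
\end{proof}

\subsection{Steering the Stack}

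We expose the table gradually, by two operations. To \emph{read} a slot is to reveal its
rule. To \emph{open} a state $q$ is to ask, for some unread slots, whether their rules lie in
specified sets of rules with target $q$, and to read those that do. A state is
\emph{touched} if it is a starting point of the exposure, or the source or target of a slot
that was read. Only touched states are opened.

Given the history, the unread slots are independent, and each is uniform on a set that
contains every rule with an unopened target. So while $o(n)$ states are touched, each such
rule has probability $(1+o(1))/(3mn)$. In Lemmas~\ref{lem:steer} and~\ref{lem:connect}, an
exposure that meets a violation of Lemma~\ref{lem:sparse} is abandoned and is not counted
as a failure. Fix a constant $\ell\ge2$ with $k^\ell\ge24m\ell^2$.

\begin{lemma}\label{lem:steer}
Suppose that at most $n^{0.8}$ states are touched. Let $\lambda^3$ \emph{seed}
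configurations with distinct touched states be given, with stacks at distance at most
$t\le2\lambda^2$ from a stack $\beta$. Let $N=\min(2^t\lambda^3,\lceil n^{0.6}\rceil)$. Except
with probability $e^{-\Omega(\lambda^3)}$, we can do the following while touching at most
$n^{0.7}$ further states.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If the slots of the seed states are unread, find $N$ configurations with stack
$\beta$, distinct states and unread slots, each reached from a seed in $\ell t$ moves.
\item If the seed states are unopened, find $N$ configurations with stack $\beta$ and
distinct unopened states, each reaching a seed in $\ell t$ moves. Here no slot of a
previously touched state is read.
\end{enumerate}
Each of these runs leaves intact the longest common suffix of its first and last stacks.
\end{lemma}
\begin{proof}
We keep a population of configurations for $t$ rounds, treating one member at a time. A
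member with stack $\gamma$ is to have children with stack $\gamma'$, where $\gamma'$ is one
step closer to $\beta$, or $\gamma'=\beta$ if $\gamma=\beta$. A \emph{block} is an upward run of
gain $0$ and length $\ell-1$, followed by one more move. In (a), the children are the ends of
blocks from the member to the stack $\gamma'$. In (b), they are the starts of blocks from the
stack $\gamma'$ to the member.

To find them we explore to depth $\ell$ through untouched states only, entering each state
once. In (a) we read the $k$ slots at each configuration. In (b) we open its state, asking
only the slots of untouched states. Uniformly over histories, the explored tree converges in
distribution to a branching process. In (a) the limit is the $k$-ary tree with independent
stack operations. In (b), each letter and each way of producing the current stack in one move
contribute an independent Poisson number of predecessors, whose mean is the probability of
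that operation. This probability is $1/(3m)$ for pushing a given symbol, and $1/3$ for each of
$o=0$ and $o=-1$.

In both limits, the expected number of paths with given letters and given operations is the
product of the probabilities of the operations. A sum of $\ell-1$ uniform steps from
$\{-1,0,1\}$ is $0$ with probability at least $1/(2\ell)$, since $0$ is its most likely value.
Every sequence of sum $0$ has a rotation with no negative partial sum. So the expected number
of children in the limit is at least
\[
k^\ell\cdot\frac1{2\ell^2}\cdot\frac1{3m}\ge4 .
\]
Only finitely many limit laws occur. Hence there is a constant $B$ such that, given any
history, the number of children truncated at $B$ has mean at least $3$.

By Azuma's inequality, $N'\ge\lambda^3$ members have at least $2N'$ children, except with
probability $e^{-\Omega(\lambda^3)}$. We keep $\min(2N',\lceil n^{0.6}\rceil)$ of them. They have
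not been explored, so they qualify for the next round. Each member touches $O(\lambda^\ell)$
states, which gives the bound $n^{0.7}$. The last claim holds because the stacks between blocks
follow a shortest route to $\beta$.\qed
\end{proof}

For heads, write $(p,X')\feeds(q,X)$ if some slot $(p,X',a)$ has target $q$, and either $o=0$
and $X'=X$, or $o=-1$ and $X'\in\Gamma$. In that case \emph{every} configuration
$(q,X\beta)$ has a predecessor with head $(p,X')$, namely $(p,X\beta)$ or $(p,X'X\beta)$.

\begin{definition}[Rich and poor]
A head is \emph{rich} if at least $\lambda^3$ states occur in the heads that lead to it in at
most $\lambda$ steps of $\feeds$. Otherwise it is \emph{poor}. A configuration is rich if its head
is. The edge of a slot $(p,X,a)$ is poor if $(p,X)$ is poor.
\end{definition}

\begin{lemma}\label{lem:connect}
W.h.p.\ at least $n^{0.6}$ states are reachable, every rich configuration is reachable, and the
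following hold for every configuration $c$ and every stack $\beta$ at distance
$t\le\lambda^2$ from the stack of $c$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Some word of length at most $b+\ell(t+b)$ leads from $c$ to the stack $\beta$.
\item If $e=(q,\beta)$ is rich, then at least $\lambda^2$ words of length $O(t+\lambda)$ lead from
$c$ to $e$. If the stack of $c$ is a suffix of $\beta$, their runs have dip at most $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each instance of (a) and (b) fails with probability $e^{-\Omega(\lambda^3)}$. Only the
top $O(\lambda^2)$ symbols of the two stacks matter, so a union bound over $e^{O(\lambda^2)}$
instances suffices.

(a) Read all slots of the states at distance less than $b$ from the state of $c$.
Lemma~\ref{lem:heads}(a) gives $\lambda^3$ seeds with unread slots, whose stacks are within distance
$t+b$ of $\beta$. Apply Lemma~\ref{lem:steer}(a). The same argument from the initial configuration,
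with $\lambda$ rounds, reaches $n^{0.6}$ states.

(b) Search backwards along $\feeds$ from the head of $e$, breadth first. Open each state when its
first head is processed, asking for all rules with that target. Stop after $\lambda^3$ openings, or
when depth $\lambda$ is finished. If $e$ is rich, there are $\lambda^3$ openings. At each of them, the
number of previously untouched states that supply a predecessor dominates a binomial variable of mean
$\mu-o(1)$. So at least $2\lambda^3$ distinct states are found, except with probability
$e^{-\Omega(\lambda^3)}$. At least $\lambda^3$ of them are unopened. They give \emph{backward seeds}:
configurations that reach $e$ in at most $\lambda+1$ moves, none of which pushes. So far
$O(\lambda^4)$ states are touched.

Next read the slots near $c$, as in (a). Of the at least $\lambda^5/3$ states provided by
Lemma~\ref{lem:heads}(a), at least $\lambda^3$ were untouched before this step, so their slots are
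unread. They give \emph{forward seeds}.

Steer the forward seeds and then the backward seeds to $\beta$, by Lemma~\ref{lem:steer} with
$t+2\lambda$ rounds. Both populations reach size $\lceil n^{0.6}\rceil$. Finally read one slot at each
member of the forward population. Independently, each has $o=0$ and a target in the backward
population with probability at least $n^{-0.4}/3$. So at least $\lambda^2$ do, except with probability
$e^{-\Omega(n^{0.2})}$. This gives $\lambda^2$ words of length $O(t+\lambda)$ from $c$ to $e$. They are
distinct, because their runs are in different states at the same time.

Suppose that the stack of $c$ is a suffix of $\beta$, and let $\beta_0$ be what remains of it after $b$
pops. Then $\beta_0$ is a suffix of $\beta$ and of all seed stacks. So the runs leave it intact, which
bounds the dip.

Lastly, a rich configuration $(q,\bot)$ is reachable by (b). For a rich configuration $(q,X\beta)$ with
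$X\in\Gamma$, apply (b) successively to the rich configurations $(q,X\beta')$, where $\beta'$ ranges over
the nonempty suffixes of $\beta$ in order of length.\qed
\end{proof}

\subsection{Walks through Poor Heads}

\begin{lemma}\label{lem:poor}
W.h.p.\ every walk along poor edges is either a simple path with fewer than $3\lambda$ edges, or has the
form $PC^iP'$, where $C$ is a cycle, $i\ge1$, and each of $P,C,P'$ has fewer than $b-1$ edges. Moreover,
every such walk from the initial state has fewer than $b$ edges.
\end{lemma}
\begin{proof}
Suppose that $O(\lambda)$ slots have been read, and fix $t=O(\lambda)$ heads with distinct states. We
claim that all of them are poor with probability at most $x^t$, where $x=1/(4\mu)$.

Declare their states touched. Search backwards along $\feeds$ from each head in turn. Ask only untouched
states, one at a time, and only for rules that supply a predecessor. Stop a search after $\lambda$
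generations, or when it has found $\lambda^3$ states, in which case its head is rich. Only $O(\lambda^4)$
states are ever touched, so the offspring law tends to Poisson with mean $\mu$, uniformly over histories.
For $\mu\ge3$ we have $\mu-\frac14>\ln4\mu$, that is, $e^{-\mu(1-x)}<x$. So for large $n$ the offspring
dominates a fixed bounded law whose generating function is less than $x$ at $x$. The branching process of
that law is supercritical, dies out with probability less than $x$, and almost surely grows exponentially
if it survives~\cite[Ch.~I]{an}. Each search therefore fails with conditional probability at most $x$,
which proves the claim.

Consider a digraph with $v$ vertices and $t=O(\lambda)$ edges, in which at least $t-1$ vertices have an
outgoing edge. Choose states for its vertices and slots for its edges, and apply the claim to one head at
each such vertex. The expected number of copies made of poor edges is at most
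\[
n^v(3\mu)^t\,n^{-t}(4\mu)^{-(t-1)}=4\mu\,n^{v-t}(3/4)^t .
\]
The bound is divided by $n$ if one vertex must be the initial state. Hence w.h.p.\ none of the following
has a poor copy. Once the first is excluded, the others need only be counted for $t=O(\lambda)$.
\begin{enumerate}
\item A simple path with $3\lambda$ edges. Here $v-t=1$ and $(3/4)^3<1/2$.
\item A cycle with a path that leaves it and returns to it, or two disjoint cycles joined by a path. Here
$v-t=-1$, and there are $O(t^2)$ shapes with $t$ edges.
\item A cycle with a possibly empty path into it or out of it, with $t\ge b-1$ edges in all. Here $v=t$,
there are $O(t)$ shapes, and $b\to\infty$.
\item A simple path with $b$ edges from the initial state, or a possibly empty path from the initial state
into a cycle.
\end{enumerate}
By item 2, a poor walk contains at most one cycle, and does not return to it after leaving it. The other
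items give the stated bounds.\qed
\end{proof}

\section{Random Automata Are Tame}\label{app:tame}

We prove Theorem~\ref{thm:tame}. Assume the conclusions of Appendix~\ref{app:random}. No further
randomness is used. Put $h=b$ and $\kappa=5(2\ell+1)$, so that $h_5=O(\log\lambda)$. We take
$\rho=K\lambda$, with $K$ larger than the constants in the $O(\lambda)$ bounds below. These constants do
not depend on $K$.

\subsection{Separation}
The next lemma is a stronger form of (T2).

\begin{lemma}\label{lem:sep}
Let $b\le j\le\lambda^2$ and $D=\kappa j$. Configurations $c,d$ with different $j$-windows are separated by
at least $k^{3D/4}$ words of length $D$.
\end{lemma}
\begin{proof}
We first find a word $z$ such that $c\cdot z$ and $d\cdot z$ have different heads. If the heads of $c$ and
$d$ differ, take $z=\eps$. Otherwise the stacks agree in exactly their first $i$ symbols, where $i<j$. By
Lemma~\ref{lem:connect}(a), some word pops these $i$ symbols from $c$. Let $z$ be its shortest prefix that
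does so. Then $c$ and $d$ make the same moves on $z$ and end with different top symbols. Also
$|z|\le b+\ell(j+b)\le D/5$.

Cut the next $D-|z|-b$ positions into at most $D/b$ pieces of length at most $b$. Apply
Lemma~\ref{lem:heads}(b) to each piece, and Lemma~\ref{lem:heads}(c) to the last $b$ positions. This gives
at least $k^{4D/5}3^{-D/b}/8\ge k^{3D/4}$ separating words.\qed
\end{proof}

\begin{remark}\label{rem:nonregular}
Iterating Lemma~\ref{lem:connect}(a) leads from any configuration to any stack. So every stack is
reachable, and the argument above separates any two configurations. In particular $L(M)$ is not regular.
\end{remark}

\subsection{Tails}
The \emph{tail} of a run is its part from the last rich configuration on, or the whole run if there is
none. All moves of the tail after the first use poor edges. If these moves form a simple path, the tail is
\emph{acyclic}, and has length at most $3\lambda$. Otherwise it is \emph{cyclic}. By Lemma~\ref{lem:poor} it
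then has the form $PC^iP'$, where we include the first move in $P$, and each of $P,C,P'$ has fewer than $b$
moves.

\begin{lemma}\label{lem:rounds}
Let a cyclic tail $PC^iP'$ lead from $d$ to $e$, and let $g$ be the gain of $C$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $g=0$, then $PCP'$ leads from $d$ to $e$.
\item If $g<0$ and $i>b$, then $PC^bP'$ leads to $e$ from a configuration with the head of $d$. Its part
$C^bP'$ is a final segment of the original run.
\item If $g>0$ and $j\ge1$, then for some $i'$ with $i'g<j+2b$, the run $PC^{i'}P'$ leads from $d$ to a
configuration with the $j$-window of $e$.
\end{enumerate}
Any run $PC^{i'}P'$ has rise at most $2b+\max(0,i'g)$.
\end{lemma}
\begin{proof}
An executable sequence of $t\ge1$ moves acts as a prefix replacement $\sigma\to\sigma'$, where $\sigma$ is the
part of the stack that it reads, $1\le|\sigma|\le t$ and $|\sigma'|\le t+1$. The three claims are trivial for
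$i=1$. Let $i\ge2$, and let $C$ act as $\gamma\to\gamma'$. Since $C$ is executed twice in a row, one of
$\gamma,\gamma'$ is a prefix of the other.

If $g=0$, then $\gamma=\gamma'$, which gives (a).

If $g<0$, write $\gamma=\gamma'\delta$. The $i$ rounds turn a stack $\gamma'\delta^i\beta$ into
$\gamma'\beta$. Let $P$ act as $\sigma\to\sigma'$. As $|\sigma'|\le b$, we have
$\gamma'\delta^b=\sigma'\tau$ for some $\tau$. Starting with the stack $\sigma\tau\beta$ gives (b).

If $g>0$, write $\gamma'=\gamma\delta$. The $i$ rounds turn $\gamma\beta$ into $\gamma\delta^i\beta$. Take
$i'=\min(i,\lceil(j+b)/g\rceil)$. The $(j+b)$-window after the rounds is unchanged, and it determines the
$j$-window after $P'$. This gives (c).

For the rise, consider the heights before and after the rounds. The run never goes more than $b$ below the
smaller of the two, and it ends at most $b$ above the second.\qed
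\end{proof}

In an upward run, case (b) occurs only if $d$ is rich. Otherwise $d$ would be the start of the run, and the
$i>b$ rounds would go below it.

\begin{lemma}\label{lem:window}
Consider a run from the initial configuration to $e$, and let $1\le j\le h_5$. Let $R$ be the rise of its tail
if the tail is acyclic, and let $R=j+4b$ otherwise. Then a word of length $O(\lambda)$ reaches a configuration
with the $j$-window of $e$ and height at most $J=\max(j,R+1)$.
\end{lemma}
\begin{proof}
Shorten the tail by Lemma~\ref{lem:rounds} if it is cyclic. We obtain a run of length at most $3\lambda$ and
rise at most $R$ that ends with the $j$-window of $e$. It starts at the initial configuration or at a rich one.
In the first case its last height equals its rise, and we are done.

In the second case, if the last height exceeds $J$, delete the same symbols just above $\bot$ from all stacks of
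the run, so that the last height becomes $J$. The least height is then at least $1$, so the moves are
unaffected. The run now starts at a rich configuration of height $O(\lambda)$, which we reach by
Lemma~\ref{lem:connect}(b).\qed
\end{proof}

With $j=h_5$ this is (T1). With $j=h_2$, since $h_2+4b+1<h_3$, it gives:
\begin{quote}
$(*)$ If a run from the initial configuration ends in a configuration that is not grounded, then its tail is
acyclic and has rise at least $2$.
\end{quote}

\subsection{Plain Runs}
The last lemma contains (T3), and completes the proof of Theorem~\ref{thm:tame}.

\begin{lemma}\label{lem:plain}
Let a plain run $\pi$ lead from a reachable configuration $c$ to $e$. Then a run of length $O(\lambda)$ and dip at
most $b$ leads from $c$ to $e$. If $\pi$ contains a rich configuration, there are at least $\lambda^2$ such runs.
\end{lemma}
\begin{proof}
Precede $\pi$ by a run from the initial configuration to $c$. By the tail of a stair of $\pi$ we mean the tail of
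this longer run, stopped at that stair. By $(*)$, the tail of each stair of level at least $h_5$ is acyclic and has
rise at least $2$. So it starts before the preceding stair, and the tails of these two stairs start at the same
point. Hence, if there are stairs of level at least $h_5$, the tail of the last stair contains them all. It has at
most $3\lambda$ moves. Thus $\pi$ has gain $O(\lambda)$.

Now consider the tail of $\pi$ itself, and suppose that it is cyclic, say $PC^iP'$, with $g$ the gain of $C$. If
$g>0$, then $i\le h_5+2b$. Otherwise $\pi$ has gain greater than $h_5$, and its last stair occurs no earlier than
the end of the first round of $C$. That stair would have level at least $h_5$ and a cyclic tail, which we have
excluded. If $g=0$, apply Lemma~\ref{lem:rounds}(a). If $g<0$ and $i>b$, apply Lemma~\ref{lem:rounds}(b). In this
case the last $b$ rounds begin at least $b$ above the height of $c$, so the new run does not go below that height.

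In every case, including the acyclic one, we have a run of length at most $3\lambda$ from some $d$ to $e$ that never
goes below the height of $c$. So the stack of $c$ is a suffix of the stack of $d$, at distance $O(\lambda)$. If $\pi$
contains no rich configuration, then $d=c$. Otherwise $d$ is rich, and Lemma~\ref{lem:connect}(b) gives $\lambda^2$
suitable runs from $c$ to $d$.\qed
\end{proof}

\section{Correctness under Noise}\label{app:noise}

We prove Theorem~\ref{thm:noise}. Fix an automaton that satisfies the conclusions of Appendices~\ref{app:random}
and~\ref{app:tame}.

\paragraph{The tests.}
Let $u\ne u'$, and let $\Delta^*$ be the number of words of length $D=\kappa j$ that separate $c_u$ and $c_{u'}$. The
$2k^D$ words $uz$ and $u'z$ are distinct. So $\Delta(u,u')$ is a sum of $k^D$ independent indicators, with mean
\[
E+(1-2\eta)^2\Delta^*,\qquad\text{where }E=2\eta(1-\eta)k^D .
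\]
By Hoeffding's inequality it is within $k^{2D/3}$ of its mean, except with probability
$2\exp(-2k^{D/3})\le2\exp(-2\lambda^5)$. W.h.p.\ this holds for all of the polynomially many tests.

Some pair of distinct words has $\Delta^*=0$. Indeed, by Lemma~\ref{lem:poor} there is a rich configuration of height
less than $b$, and by Lemma~\ref{lem:connect}(b) many words of length at most $\rho$ reach it. Hence
$|\Delta_{\min}-E|\le k^{2D/3}$. Pairs with equal $\kappa j$-windows have $\Delta^*=0$, so they pass the test. Pairs
with different $j$-windows have $\Delta^*\ge k^{3D/4}$ by Lemma~\ref{lem:sep}. They fail, since
$(1-2\eta)^2k^{3D/4}>4k^{2D/3}$ for large $n$. Thus \eqref{eq:test} holds.

\paragraph{The votes.}
Group the words of length at most $3\rho$ by the configuration they reach. The groups do not depend on the noise. In a
group of at least $\lambda^2$ words, the majority is wrong with probability $e^{-\Omega(\lambda^2)}$. So w.h.p.\ all such
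majorities are right. By~\eqref{eq:test}, the sets of voters are exactly these groups. Hence (P4) is added only if
$rv\in L(M)$, and Lemma~\ref{lem:sound} gives $L(G)\subseteq L(M)$.

Conversely, let $x\in L(M)$ with $|x|\ge b$. The derivation of $x$ built in Lemma~\ref{lem:complete} uses (P4) once, for
some word $rv$ of length at most $2\rho$. We must show that $rv$ has $\lambda^2$ voters.

If $|rv|\ge b$, then by Lemma~\ref{lem:poor} a prefix of $rv$ of length less than $b$ reaches a rich configuration.
Lemma~\ref{lem:connect}(b) gives $\lambda^2$ replacements for this prefix, each of length at most $\rho$, and so
$\lambda^2$ voters.

If $|rv|<b$, the frame is $f_0$, because the frames supplied by Lemma~\ref{lem:call} have $|r|\ge h_5$. So the run on $x$
is plain and $c_v=c_x$. As $|x|\ge b$, this run contains a rich configuration, and Lemma~\ref{lem:plain} gives $\lambda^2$
voters.\qed

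\begin{thebibliography}{99}
\bibitem{abp} Addario-Berry, L., Balle, B., Perarnau, G.: Diameter and stationary distribution of random $r$-out
digraphs. Electron. J. Combin. 27(3) (2020)
\bibitem{angluin} Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75(2) (1987)
\bibitem{ak} Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. 50(2) (1995)
\bibitem{an} Athreya, K.B., Ney, P.E.: Branching Processes. Springer (1972)
\bibitem{cheng} Cheng, Y.: Polynomial-time learning of random automata from one label per word. arXiv:2611.32959 (2026)
\bibitem{fr} Fahmy, A.F., Roos, R.S.: Efficient learning of real time one-counter automata. In: ALT (1995)
\bibitem{hj} H\'eam, P.-C., Joly, J.-L.: Random generation and enumeration of accessible deterministic real-time pushdown
automata. arXiv:1512.05881 (2015)
\bibitem{hewitt} Hewitt, J., Hahn, M., Ganguli, S., Liang, P., Manning, C.D.: RNNs can generate bounded hierarchical
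languages with optimal memory. In: EMNLP (2020)
\bibitem{ishizaka} Ishizaka, H.: Polynomial time learnability of simple deterministic languages. Mach. Learn. 5 (1990)
\bibitem{jt} Jia, X., Tan, G.: V-Star: Learning visibly pushdown grammars from program inputs. arXiv:2404.04201 (2024)
\bibitem{ky} Kanazawa, M., Yoshinaka, R.: Extending distributional learning from positive data and membership queries.
In: ICGI, PMLR 217 (2023)
\bibitem{mps} Mathew, P., Penelle, V., Sreejith, A.V.: Learning deterministic one-counter automata in polynomial time.
arXiv:2503.04525 (2025)
\bibitem{ms} Muller, D.E., Schupp, P.E.: Groups, the theory of ends, and context-free languages. J. Comput. Syst. Sci.
26(3) (1983)
\bibitem{mb} Mu\v{s}kardin, E., Burgstaller, T.: Passive model learning of visibly deterministic context-free grammars.
arXiv:2508.16305 (2025)
\bibitem{rr} Ron, D., Rubinfeld, R.: Learning fallible deterministic finite automata. Mach. Learn. 18 (1995)
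\bibitem{tb} Trakhtenbrot, B.A., Barzdin, Ya.M.: Finite Automata: Behavior and Synthesis. North-Holland (1973)
\bibitem{wgy} Weiss, G., Goldberg, Y., Yahav, E.: Extracting automata from recurrent neural networks using queries and
counterexamples. In: ICML (2018)
\bibitem{yw} Yellin, D.M., Weiss, G.: Synthesizing context-free grammars from recurrent neural networks. In: TACAS (2021).
Extended version: arXiv:2101.08200
\end{thebibliography}

\end{document}
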